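# A smoothed analysis of the projection proximal-point algorithm for nonlinear $\ell^1$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares functionals on $\ell^2$ with an $\ell^1$ penalty and a nonlinear operator. These functionals are not convex, and results on linear convergence usually assume a starting point near a non-degenerate minimizer.

We show that such a starting point can be computed if the penalty has undergone a small random perturbation. Only smoothness of the operator is needed. The computation takes a quasi-polynomial number of thresholding steps, independent of the dimension. From there the projection proximal-point algorithm converges $Q$-linearly, with a factor whose distance from one is inverse polynomial. For smooth non-convex functions on $\mathbf R^d$ with a random linear term, the same proof gives a strict local minimizer to accuracy $\varepsilon$ at a cost polynomial in the problem parameters and in $\log(1/\varepsilon)$.

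## 1 Introduction

Let $K$ be a smooth, possibly nonlinear map from $\ell^2$ into a Hilbert space $H$, let $g\in H$ and $\alpha>0$. We look for local minimizers of
$$\Psi(u)=\tfrac12\|K(u)-g\|_H^2+\alpha\|u\|_1. \tag{1}$$
For linear $K$ with the finite basis injectivity (FBI) property, Lorenz [16] proved that the projection proximal-point algorithm of Solodov and Svaiter [18] converges $Q$-linearly. His article ends with the observation that the algorithm can also be run with nonlinear operators. We ask whether linear convergence can then still be reached from a cold start, and at what cost.

For every single instance this is too much to expect. Already in the plane, finding an $\varepsilon$-stationary point of a function with Lipschitz gradient needs a number of evaluations that grows like a power of $1/\varepsilon$ [21, 12]. Computing a KKT point of a box-constrained quadratic program is CLS-complete [10]. We therefore use smoothed analysis [19] and consider
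$$\Psi(u)+\alpha\sum_k\zeta_ku_k, \tag{2}$$
where the $\zeta_k$ are independent random numbers of small size $\delta$. This perturbs the two slopes of the penalty in each coordinate. The perturbation belongs to the instance, and the algorithm cannot choose it.

Let $D$ bound $1/\delta$ and the derivatives of the scaled data term. Let $m\le 64D^2$ bound the number of large entries of its gradient. Our main result, Theorem 4.1, says that with probability at least $1-1/D$ a strict local minimizer of (2) is found to accuracy $\varepsilon$ with
$$D^{O(1+\log(1+m)/\log\log D)}+O\big(D^{10}\log(1/\varepsilon)\big)$$
evaluations. We assume neither injectivity, compactness, convexity nor a Łojasiewicz inequality. The first term is always quasi-polynomial. It is polynomial if $m$ is polylogarithmic in $D$, and in particular for smooth problems without a penalty.

For linear $K$, linear convergence without the FBI property is known [11], and the underlying Hoffman constants are estimated in [6]. For nonlinear $K$, thresholding methods have subsequences that converge to stationary points [17, 4]. Rates are available under a Kurdyka–Łojasiewicz inequality or near non-degenerate minimizers [15]. Jin et al. [13] obtain logarithmic dependence on the accuracy by assuming quantitative non-degeneracy of saddle points and minimizers. Smoothed bounds are known for convex problems such as the Lasso path [14], and for zero-sum games [1].

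The closest results concern generic linear perturbations: in finite dimensions, almost every such perturbation makes all local minimizers non-degenerate [20, 8]. They give no bounds. Example 4.3 shows that a bound valid for all local minimizers must be exponential, so an algorithm has to select a good one. To our knowledge, no smoothed bound that is logarithmic in $1/\varepsilon$ and subexponential in the dimension was known for general non-convex functions, even for smooth ones.

We make this selection by letting the perturbation follow a stationary random walk that ends at the given $\zeta$. Near a badly conditioned point, each step of the walk allows an unusually large descent. The total descent is bounded, so this happens rarely. The walk is arranged so that its final time is a typical time.

Several ingredients have precedents. Adding noise and gradually removing it is a known heuristic [5], and random-walk perturbations are used in online learning [7]. Lemma 3.2 is related to the isolation arguments of [2] and to the averaging along homotopies in [3]. Lemma 3.4 weighs a codimension against a union bound, as [9] does for local maximum cuts. Lemma 3.5 follows an eigenvector through a descent, as in [13].

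Section 2 contains the setting and the local analysis of the projection proximal-point algorithm. Section 3 describes and analyzes the search for a starting point. Section 4 combines the two, and Section 5 discusses what remains open.

## 2 The projection proximal-point algorithm for nonlinear operators

### 2.1 The perturbed problem

We divide (2) by $\alpha$ and allow the first $d\ge0$ coordinates to be unpenalized. The index set is $\mathbf N$ or finite, and $\|\cdot\|$ is the norm of $\ell^2$. We consider
$$\Psi_\zeta(u)=F(u)+\sum_k\big(\alpha_k|u_k|+\zeta_ku_k\big),\qquad \alpha_k=\begin{cases}0,&k\le d,\\1,&k>d.\end{cases}$$
Throughout, $D$ is an integer exceeding a sufficiently large absolute constant. We absorb numerical factors into powers of $D$ without comment. Our assumptions are:

- **(A1)** $F(u)\ge\sum_{k\le d}|u_k|$ for all $u$. Moreover $E:=F(0)\le D$ and $d\le D$.
- **(A2)** On the ball $B=\{\|u\|\le 6E+1\}$, $F$ is twice differentiable, $\|F'\|\le D$, $\|F''\|\le D$, and $F''$ is $D$-Lipschitz.
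- **(A3)** $\zeta_k=[\delta\xi_k]$, where the $\xi_k$ are independent standard normal variables, $[\,\cdot\,]$ is the projection onto $[-\frac12,\frac12]$, and $D^{-1}\le\delta\le(\log D)^{-2}$.

Problem (2) is the case $d=0$, $F=\|K(\cdot)-g\|^2/(2\alpha)$. If $K,K',K''$ and the Lipschitz constant of $K''$ are bounded by $L$ on $B$, then (A1) and (A2) hold for $D\ge4(L+\|g\|)^2/\alpha$.

The cut-off in (A3) keeps the functional coercive:
$$\Psi_\zeta(u)\ge\tfrac12\|u\|_1. \tag{3}$$
We write $v\in\partial\Psi_\zeta(u)$ if $v\in\ell^2$ and $v_k\in F'(u)_k+\zeta_k+\alpha_k\operatorname{Sign}(u_k)$ for all $k$, where $\operatorname{Sign}$ is the subdifferential of $|\cdot|$. The restriction of $u$ to an index set $A$, extended by zero, is $u_A$.

The coordinates in
$$W(u)=\{k\le d\}\cup\{k>d:\ |F'(u)_k|\ge\tfrac18\}$$
are called *visible* at $u$. For $u\in B$ the second set has at most $64D^2$ elements. Let $m\le64D^2$ be any bound for its size on $B$.

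Let $S(z)_k=\operatorname{sign}(z_k)\max\{|z_k|-\alpha_k,0\}$, and put
$$\tau=\frac1{2D},\qquad p(u)=\frac u\tau-F'(u),\qquad \mathcal S_\zeta(u)=\tau S\big(p(u)-\zeta\big).$$
Thus $\mathcal S_\zeta$ is a soft-thresholding step with step size $\tau$, and $p$ is $3D$-Lipschitz on $B$.

**Lemma 2.1.** *If $\|\zeta\|_\infty\le\frac12$ and $\Psi_\zeta(u)\le3E$, then $u$ and $y=\mathcal S_\zeta(u)$ lie in $B$, and*
$$\Psi_\zeta(y)\le\Psi_\zeta(u)-D\|y-u\|^2.$$

*Proof.* By (3), $\|u\|\le6E$. For $k>d$ we have $|y_k|\le\tau|p(u)_k|$. Hence $\|y\|\le\|u\|+\tau(D+\sqrt d/2)\le6E+1$.

Let $\Phi=\Psi_\zeta-F$. Then $(u-y)/\tau-F'(u)\in\partial\Phi(y)$, and convexity of $\Phi$ gives
$$\Phi(y)-\Phi(u)+\langle F'(u),y-u\rangle\le-2D\|y-u\|^2.$$
Now add $F(y)-F(u)-\langle F'(u),y-u\rangle\le\frac D2\|y-u\|^2$. ∎

### 2.2 Convergence near a regular minimizer

The method of [18, 16] takes the following form.

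> **Algorithm 1 (Projection proximal-point algorithm).** Let $u^0$ and $\sigma\in[0,1[$ be given. For $n=0,1,\dots$:
>
> 1. Choose $\mu_n>0$. Find $y^n\in B$ and $v^n\in\partial\Psi_\zeta(y^n)$ with
> $$\|v^n+\mu_n(y^n-u^n)\|\le\sigma\max\{\|v^n\|,\mu_n\|y^n-u^n\|\}.$$
> 2. If $v^n=0$, stop. Otherwise put $u^{n+1}=u^n-\dfrac{\langle v^n,u^n-y^n\rangle}{\|v^n\|^2}\,v^n$.

The operator $\partial\Psi_\zeta$ need not be monotone on any neighborhood of a strict local minimizer. However, the projection step only needs monotonicity with respect to the minimizer itself. From now on,
$$\lambda=D^{-9}.$$

**Definition 2.2.** Let $\gamma>0$, and let $U$ be the closed ball of radius $\gamma/(6D)$ about $\bar u$. We call $\bar u$ *$\gamma$-regular* if $0\in\partial\Psi_\zeta(\bar u)$, $U\subset B$, and there is a finite set $A\supset\operatorname{supp}\bar u\cup\{k\le d\}$ such that

1. $|F'(\bar u)_k+\zeta_k|\le1-\gamma/2$ for $k\notin A$,
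2. $\langle F''(y)e_A,e_A\rangle\ge\frac\lambda2\|e_A\|^2$ for all $y\in U$ and $e\in\ell^2$.

**Theorem 2.3.** *Let $\bar u$ be $\gamma$-regular. Then*
$$\Psi_\zeta(y)\ge\Psi_\zeta(\bar u)+\tfrac\lambda4\|y-\bar u\|^2\qquad(y\in U). \tag{4}$$
*If $\|u^0-\bar u\|\le(1-\sigma)\gamma/(18D)$ and $\mu_n\ge8D/(1-\sigma)$, then Algorithm 1 can stop only at $\bar u$, and*
$$\|u^{n+1}-\bar u\|^2\le\Big(1-\frac{(1-\sigma)^2}{1+\mu_n/\lambda}\Big)\|u^n-\bar u\|^2. \tag{5}$$

*Proof.* Let $y\in U$ and $e=y-\bar u$. If $M$ is any average of $F''$ over the segment from $\bar u$ to $y$, then
$$\langle Me,e\rangle+\tfrac\gamma2\|e_{A^c}\|\ge\tfrac\lambda2\|e_A\|^2+\big(\tfrac\gamma2-2D\|e\|\big)\|e_{A^c}\|\ge\tfrac\lambda2\|e\|^2. \tag{6}$$
By Taylor's formula, stationarity and condition 1,
$$\Psi_\zeta(y)-\Psi_\zeta(\bar u)\ge\tfrac12\langle Me,e\rangle+\tfrac\gamma2\|e_{A^c}\|_1$$
for one such average. This gives (4).

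For $v\in\partial\Psi_\zeta(y)$ we use the monotonicity of $\operatorname{Sign}$ on $A$ and condition 1 off $A$. With (6) we get
$$\langle v,y-\bar u\rangle\ge\langle F'(y)-F'(\bar u),e\rangle+\tfrac\gamma2\|e_{A^c}\|_1\ge\tfrac\lambda2\|y-\bar u\|^2. \tag{7}$$

Consider one iteration, drop the index $n$, and assume inductively that $\|u-\bar u\|\le\|u^0-\bar u\|$. Put $\nu=\max\{\|v\|/\mu,\|u-y\|\}$. The vectors $v/\mu$ and $u-y$ differ by at most $\sigma\nu$, and one of them has length $\nu$. Hence
$$\langle v,u-y\rangle\ge(1-\sigma)\mu\nu^2. \tag{8}$$

We first show $y\in U$. Since $y\in B$, we have $\langle v,y-\bar u\rangle\ge-D\|y-\bar u\|^2$. If $\nu\ge\|u-\bar u\|$, then $\|y-\bar u\|\le2\nu$ and
$$\mu\nu\|u-\bar u\|\ge\langle v,u-\bar u\rangle\ge(1-\sigma)\mu\nu^2-4D\nu^2\ge\tfrac12(1-\sigma)\mu\nu^2.$$
So $\nu\le2\|u-\bar u\|/(1-\sigma)$ in either case. Therefore $\|y-\bar u\|\le3\|u-\bar u\|/(1-\sigma)\le\gamma/(6D)$.

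If $v=0$, then $y=u$ by (8) and $y=\bar u$ by (7). Otherwise let $\beta=\langle v,u-y\rangle/\|v\|^2$. By (8), $\beta\ge(1-\sigma)/\mu$ and $\beta\|v\|\ge(1-\sigma)\|u-y\|$. Using (7) and then the Cauchy–Schwarz inequality,
$$\begin{aligned}\|u-\bar u\|^2-\|u-\beta v-\bar u\|^2&=\beta^2\|v\|^2+2\beta\langle v,y-\bar u\rangle\\&\ge(1-\sigma)^2\Big(\|u-y\|^2+\frac\lambda\mu\|y-\bar u\|^2\Big)\\&\ge\frac{(1-\sigma)^2}{1+\mu/\lambda}\|u-\bar u\|^2.\end{aligned}$$
This proves (5) and closes the induction. ∎

## 3 Iterative thresholding with a moving perturbation

We now look for a point close to a regular minimizer. The parameters, which we have not tried to optimize, are
$$J=\Big\lceil\frac{\log(1+m)}{\log\log D}\Big\rceil,\qquad T=D^{50(J+1)},\qquad N=D^{10},\qquad a=e^{-1/T}.$$
Note that $J\le\log D$.

> **Algorithm 2 (Thresholding along a random walk).**
>
> 1. Draw $\theta$ uniformly from $\{T+1,\dots,2T\}$.
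> 2. Put $\xi^\theta=\xi$. For $t=\theta,\dots,1$ put $\xi^{t-1}=a\xi^t+\sqrt{1-a^2}\,\eta^t$, with independent standard normal $\eta^t_k$. Let $\zeta^t_k=[\delta\xi^t_k]$ and $\Psi_t=\Psi_{\zeta^t}$.
> 3. Put $x^0=0$. For $t=1,\dots,\theta$, apply $\mathcal S_{\zeta^t}$ to $x^{t-1}$ a total of $N$ times and call the result $y$. Let $x^t$ be the first point in the list $y,x^0,\dots,x^{t-1}$ at which $\Psi_t$ is smallest.
> 4. Return $x^\theta$.

If only $\zeta$ is given, $\xi$ is drawn from its conditional distribution. Lemma 3.1 will show that only finitely many coordinates of the walk have to be generated.

Since $x^0$ is always a candidate, (3) gives
$$0\le\Psi_t(x^t)\le E,\qquad\|x^t\|_1\le2E. \tag{9}$$
Hence $\Psi_{t+1}(x^t)\le3E$, and Lemma 2.1 applies to every thresholding step.

The Gaussian chain in step 2 is stationary and reversible. So we obtain the same joint distribution if we first generate a stationary chain $(\xi^t)_{0\le t\le3T}$ forward in time, then draw $\theta$ independently, and finally define $\xi=\xi^\theta$. We use this description and let step 3 run up to time $3T$.

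Let $\mathcal F_t$ be generated by $\xi^0,\dots,\xi^t$. Then $x^t$ is $\mathcal F_t$-measurable. For $t=s+\ell$ with $1\le\ell\le T$,
$$\delta\xi^t=a^\ell\delta\xi^s+r_\ell\,\eta,\qquad r_\ell=\delta\sqrt{1-a^{2\ell}}\ge\frac{0.9}{D}\sqrt{\frac\ell T}, \tag{10}$$
where $\eta$ has independent standard normal entries and is independent of $\mathcal F_s$.

### 3.1 Descent and displacement

Let $V_t$ be the set of coordinates visible at some point computed up to time $t$, inner iterates included. Let $\Omega_0$ be the event that
$$|\delta\xi_k^t|\le\tfrac14\quad\text{and}\quad|\delta\xi_k^t-\delta\xi_k^s|\le\sqrt{(t-s)/T}\qquad(k\in V_{3T},\ 0\le s\le t\le3T).$$
On $\Omega_0$ the cut-off has no effect on the coordinates in $V_{3T}$.

**Lemma 3.1.** *We have $\operatorname{supp}x^t\subset V_t$ and $\mathbf P(\Omega_0^c)\le e^{-(\log D)^3}$. In the situation of (10), let $x$ be $\mathcal F_s$-measurable with $\operatorname{supp}x\subset V_s$ and $\|x\|_1\le4D$. Then*
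$$\mathbf E\big|\langle\zeta^t-\zeta^s,x\rangle-r_\ell\langle\eta,x\rangle\big|\le2D\ell/T. \tag{11}$$

*Proof.* If $u_k=0$ and $k\notin W(u)$, then $\mathcal S_\zeta(u)_k=0$ for every $\zeta_k\in[-\frac12,\frac12]$. This proves the first claim. It also shows that the algorithm does not use the path $(\xi^t_k)_t$ before $k$ has become visible.

List the elements of $V_{3T}$ in order of appearance. Each is determined by the paths of its predecessors. The paths of different coordinates are independent and identically distributed, so the path of each listed coordinate has the same law as that of a fixed one. There are at most $65D^2(3TN+1)$ listed coordinates, and $\delta(\xi_k^t-\xi_k^s)$ has variance at most $2\delta^2(t-s)/T$. The Gaussian tail bound gives
$$\mathbf P(\Omega_0^c)\le65D^2(3TN+1)\cdot4(3T+1)^2e^{-1/(32\delta^2)}.$$
This is at most $e^{-(\log D)^3}$, because $\log T=O((\log D)^2)$ and $\delta^{-2}\ge(\log D)^4$.

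On $\Omega_0$, the expression inside the modulus in (11) equals $-(1-a^\ell)\langle\zeta^s,x\rangle$, so its modulus is at most $D\ell/T$. Its $L^2$ norm on the whole probability space is at most $8D$. Hence $\Omega_0^c$ contributes at most $8D\,\mathbf P(\Omega_0^c)^{1/2}\le1/T$. ∎

For $s\le t$ we define the *gain*
$$\Gamma(s,t)=\Psi_t(x^s)-\Psi_t(x^t).$$
It is nonnegative because $x^s$ is a candidate at time $t$.

**Lemma 3.2.** *Let $1\le\ell\le T$. Let $s$ be independent of the chain and uniformly distributed on $T$ consecutive integers in $[0,3T-2\ell]$. Then*
$$\mathbf E\,\Gamma(s,s+\ell)\le3D\,\frac\ell T,\qquad\mathbf E\|x^{s+\ell}-x^s\|\le23D^2\sqrt{\frac\ell T}.$$

*Proof.* With $t=s+\ell$,
$$\Gamma(s,t)=\Psi_s(x^s)-\Psi_t(x^t)+\langle\zeta^t-\zeta^s,x^s\rangle.$$
When we average over $s$, the first difference telescopes. By (9) it contributes at most $D\ell/T$. By (11) and $\mathbf E\langle\eta,x^s\rangle=0$, the last term contributes at most $2D\ell/T$. The same argument bounds $\mathbf E\,\Gamma(t,t')$ for $t'=t+\ell$.

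The point $x^s$ is still a candidate at time $t'$. Therefore
$$\Gamma(t,t')\ge\Psi_{t'}(x^t)-\Psi_{t'}(x^s)=-\Gamma(s,t)+\langle\zeta^{t'}-\zeta^t,x^t-x^s\rangle.$$
Both gains are nonnegative, so their sum dominates the positive part of this inner product. We apply (11) with the times $t,t'$ and $x=x^t-x^s$. The positive part of a standard normal variable has mean $1/\sqrt{2\pi}$, and hence
$$\frac{r_\ell}{\sqrt{2\pi}}\,\mathbf E\|x^t-x^s\|\le(3+3+2)D\,\frac\ell T.$$
The lower bound for $r_\ell$ in (10) finishes the proof. ∎

We use this lemma on a sequence of shrinking time scales. Put
$$h_j=D^{-25j}\quad(1\le j\le J+1),\qquad h=h_{J+1}=T^{-1/2}.$$
Define integer times $0\le t_0<\dots<t_J=\theta$ by $t_j-t_{j-1}=h_j^2T$. Let $\Omega_1$ be the part of $\Omega_0$ on which
$$\Gamma(t_j,t_j+1)\le D^3h^2\quad(0\le j\le J),\qquad\|x^{t_j}-x^{t_{j-1}}\|\le D^4h_j\quad(1\le j\le J). \tag{12}$$
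Lemmas 3.1 and 3.2 and Markov's inequality give
$$\mathbf P(\Omega_1^c)\le27(J+1)D^{-2}. \tag{13}$$

On $\Omega_1$ the points $x^{t_j}$ are almost stationary. To state this, let
$$z^t=p(x^t)-\zeta^t,\qquad e^t=x^t/\tau-S(z^t).$$

**Lemma 3.3.** *On $\Omega_1$, for $t\in\{t_0,\dots,t_J\}$,*
$$|p(x^t)_k|\le\tfrac14\quad\text{for }k\notin W(x^t),\qquad\|e^t\|\le3D^2h.$$

*Proof.* Let $y=\mathcal S_{\zeta^{t+1}}(x^t)$. By Lemma 2.1 and (12), $\|y-x^t\|\le Dh$. Let $k\notin W(x^t)$. If $y_k\ne0$, then
$$|y_k-x^t_k|=\tau|F'(x^t)_k+\zeta_k^{t+1}\pm1|\ge3\tau/8>Dh,$$
which is impossible. So $y_k=0$ and $|x_k^t|\le Dh\le\tau/8$. This proves the first claim.

For these $k$ we also have $S(z^t)_k=0$. On the at most $65D^2$ visible coordinates, $\zeta^t$ and $\zeta^{t+1}$ differ by at most $h$. Thus $\|y/\tau-S(z^t)\|\le9Dh$, and $\|e^t\|\le2D^2h+9Dh$. ∎

### 3.2 Coordinates near the threshold

A small gain does not exclude coordinates that are about to enter or leave the support. We show that their number drops by a factor $\log D$ from one scale to the next. For $0\le j\le J$ let $\gamma_j=D^{15}h_{j+1}$ and
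$$A_j=\{k\le d\}\cup\{k>d:|z_k^{t_j}|>1+\gamma_j\},\qquad C_j=\{k>d:\big||z_k^{t_j}|-1\big|\le\gamma_j\}.$$
These sets are finite, since $p(x^{t_j})\in\ell^2$. On $\Omega_1$ they are contained in $W(x^{t_j})$ by Lemma 3.3, and so $|C_j|\le m$.

**Lemma 3.4.** $\mathbf P(\Omega_1\cap\{C_J\ne\emptyset\})\le JD^{-5}$.

*Proof.* Fix $1\le j\le J$ and write $s=t_{j-1}$, $t=t_j$. We first work on $\Omega_1$.

For $k\in W(x^s)$,
$$|z_k^t-z_k^s|\le3D^5h_j+h_j\le\gamma_{j-1}-\gamma_j.$$
For $k\notin W(x^s)$, Lemma 3.3 gives $|z^t_k|\le\frac34+3D^5h_j<1-\gamma_j$. Consequently
$$A_{j-1}\subset A_j,\qquad A_j\cup C_j\subset A_{j-1}\cup C_{j-1}, \tag{14}$$
and $z_k^t$ and $z_k^s$ have the same sign for all $k>d$ in $A_j\cup C_j$.

Write $A=A_j$, $C=C_j$ and $\chi_k=\alpha_k\operatorname{sign}z_k^s$. By the definitions of $z^t$ and $e^t$,
$$F'(x^t)+\zeta^t+\chi=e^t+\big(S(z^t)-z^t+\chi\big).$$
The bracket vanishes on $A$, and its entries on $C$ have modulus at most $\gamma_j$. Likewise $S(z^t)$ vanishes off $A\cup C$, and its entries on $C$ have modulus at most $\gamma_j$. Since $|C|\le64D^2$ and $\|e^t\|\le\gamma_j$,
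$$\|(F'(x^t)+\zeta^t+\chi)_{A\cup C}\|\le9D\gamma_j,\qquad\|x^t-x^t_A\|\le9\tau D\gamma_j.$$
By (A2) and (12),
$$\|F'(x^t)-F'(x^s)-F''(x^s)(x^t-x^s)\|\le\tfrac12D^9h_j^2.$$
Together, these estimates show that $\delta\xi^t_{A\cup C}=\zeta^t_{A\cup C}$ lies within distance
$$14D\gamma_j+\tfrac12D^9h_j^2\le D^{-8}h_j$$
of the affine space
$$L_{A,C}=\Big\{-\big(\chi+F'(x^s)+F''(x^s)(y-x^s)\big)_{A\cup C}:\ \operatorname{supp}y\subset A\Big\}.$$
This space has codimension at least $|C|$ in $\mathbf R^{A\cup C}$.

Now condition only on $\theta$ and $\mathcal F_s$. At most $3^{|C_{j-1}|}$ pairs $(A,C)$ of disjoint sets are compatible with (14), and for each of them $L_{A,C}$ is fixed. By (10), $\delta\xi^t_{A\cup C}$ is an isotropic Gaussian vector with standard deviation at least $0.9h_j/D$. We project it onto $|C|$ orthonormal directions perpendicular to $L_{A,C}$. This shows that it lies within $D^{-8}h_j$ of that space with probability at most $D^{-7|C|}$.

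Let $q=\max\{1,|C_{j-1}|/\log D\}$. The conditional probability of $\Omega_1\cap\{|C_j|\ge q\}$ is therefore at most
$$3^{|C_{j-1}|}D^{-7q}\le D^{-5q}\le D^{-5}.$$
On $\Omega_1$ and outside these $J$ events, each $C_j$ with $j\ge1$ is empty or satisfies $|C_j|<|C_{j-1}|/\log D$. Hence $|C_J|\le m(\log D)^{-J}<1$. If $J=0$, then $m=0$ and $C_0$ is empty on $\Omega_1$. ∎

### 3.3 Curvature on the active coordinates

From now on we write
$$x=x^\theta,\quad z=z^\theta,\quad A=A_J,\quad\chi_k=\alpha_k\operatorname{sign}z_k,\quad\gamma=\gamma_J=D^{15}h.$$
Let $\kappa$ be the smallest eigenvalue of the compression of $F''(x)$ to $\mathbf R^A$, with $\kappa=\infty$ if $A$ is empty.

**Lemma 3.5.** $\mathbf P(\Omega_1\cap\{C_J=\emptyset\}\cap\{\kappa\le\lambda\})\le20D^{-2}$.

*Proof.* Suppose that the event occurs. Let $y^0=x$ and $y^{i+1}=\mathcal S_{\zeta^{\theta+1}}(y^i)$ for $i<N$. Lemma 2.1 and (12) give
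$$\sum_{i<N}\|y^{i+1}-y^i\|^2\le D^2h^2,\qquad\sum_{i<N}\|y^{i+1}-y^i\|\le\rho:=D^6h. \tag{15}$$
For $k\in W(x)$, the number $p(y^i)_k-\zeta_k^{\theta+1}$ differs from $z_k$ by at most $3D\rho+h<\gamma$. For the other $k$, its modulus is at most $\frac34+3D\rho<1$. Since $C_J$ is empty, it follows that
$$y^{i+1}=\big(y^i-\tau(F'(y^i)+\zeta^{\theta+1}+\chi)\big)_A\qquad(0\le i<N).$$

Let $b\in\mathbf R^A$ be a unit eigenvector for $\kappa$, chosen measurably from $x$ and $A$. Put
$$\varphi_i=\langle b,y^{i+1}-y^i\rangle=-\tau\langle b,F'(y^i)+\zeta^{\theta+1}+\chi\rangle.$$
By (A2),
$$\varphi_{i+1}=\varphi_i-\tau\langle b,F''(x)(y^{i+1}-y^i)\rangle+\omega_i,\qquad|\omega_i|\le\tau D\rho\|y^{i+1}-y^i\|.$$
In particular $\sum_i|\omega_i|\le\rho^2/2$.

For $i\ge1$ the increment $y^{i+1}-y^i$ is supported in $A$, so $\varphi_{i+1}=(1-\tau\kappa)\varphi_i+\omega_i$. For $i=0$ we get $\varphi_1=Z+\omega_0$, where
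$$Z=-\tau(1-\tau\kappa)\langle b,F'(x)+\delta\xi^{\theta+1}+\chi\rangle+\tau\langle b,F''(x)x_{A^c}\rangle.$$
Since $\kappa\le\lambda$, we have $1-\tau\kappa\ge1-\frac1{2N}$. Also $(1-\frac1{2N})^N\ge\frac12$. Therefore
$$|\varphi_i|\ge\tfrac12|Z|-\tfrac12\rho^2\qquad(1\le i<N).$$
By (15), one of these $|\varphi_i|$ is at most $Dh/\sqrt{N-1}\le2D^{-4}h$. We conclude that
$$|Z|\le4D^{-4}h+D^{12}h^2\le5D^{-4}h.$$

Given $\theta$ and $\mathcal F_\theta$, and whenever $A\neq\emptyset$, the variable $Z$ is Gaussian. Since $\kappa\le D$, its standard deviation is $\tau(1-\tau\kappa)r_1\ge h/(5D^2)$ by (10). So the last inequality has probability at most $50D^{-2}/\sqrt{2\pi}\le20D^{-2}$. ∎

## 4 Full algorithm and convergence properties

The full method runs Algorithm 2 once and then starts Algorithm 1 at $u^0=x^\theta$.

**Theorem 4.1.** *Assume (A1)–(A3). With probability at least $1-1/D$, taken over $\zeta$ and the random choices in Algorithm 2, there is a point $\bar u$ with the following properties.*

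1. *It is a strict local minimizer of $\Psi_\zeta$ with the quadratic growth (4), where $\lambda=D^{-9}$. It has at most $d+m$ nonzero entries, and $\Psi_\zeta(\bar u)\le\Psi_\zeta(0)$.*
2. *Every run of Algorithm 1 from $u^0=x^\theta$ with $\sigma\le1-1/D$ and $\mu_n\ge8D/(1-\sigma)$ can stop only at $\bar u$ and satisfies*
$$\|u^{n+1}-\bar u\|^2\le\Big(1-\frac{(1-\sigma)^2}{1+\mu_nD^9}\Big)\|u^n-\bar u\|^2.$$
3. *For every $\varepsilon\in\,]0,1[$, a point within distance $\varepsilon$ of $\bar u$ is obtained with*
$$O\big(D^{50J+60}+D^{10}\log(1/\varepsilon)\big),\qquad J=\Big\lceil\frac{\log(1+m)}{\log\log D}\Big\rceil,$$
*evaluations of $F$ and $F'$. The implied constant is absolute.*

*Proof.* By (13) and Lemmas 3.4 and 3.5, the event $\Omega_1\cap\{C_J=\emptyset\}\cap\{\kappa>\lambda\}$ fails with probability at most
$$27(J+1)D^{-2}+JD^{-5}+20D^{-2}\le1/D.$$
We work on this event, use the notation of Section 3.3, and recall that $\zeta^\theta=\zeta$.

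Consider $f(y)=F(y)+\langle\zeta+\chi,y\rangle$ on $\mathbf R^A$. Since $C_J$ is empty,
$$(F'(x)+\zeta+\chi)_A=e^\theta_A,\qquad x-x_A=\tau e^\theta_{A^c}.$$
Lemma 3.3 gives $\|x-x_A\|\le2Dh$ and $\|f'(x_A)\|\le5D^2h$.

The ball of radius $\lambda/(2D)$ about $x$ lies in $B$. On this ball the compression of $F''$ to $\mathbf R^A$ is at least $\lambda/2$. Hence the radial derivative of $f$ is positive on the sphere in $\mathbf R^A$ of radius $11D^{11}h$ about $x_A$. So $f$ has a critical point $\bar u$ inside that sphere. (If $A$ is empty, take $\bar u=0$.) It satisfies
$$\|\bar u-x\|\le D^{12}h.$$

Let $\bar z=p(\bar u)-\zeta$. Then $\|\bar z-z\|\le3D^{13}h\le\gamma/2$. For $k\in A$ with $k>d$ we have $\bar u_k=\tau(\bar z_k-\chi_k)$, which has the sign $\chi_k$. For $k\notin A$,
$$|F'(\bar u)_k+\zeta_k|=|\bar z_k|\le1-\gamma/2.$$
Thus $0\in\partial\Psi_\zeta(\bar u)$. Moreover $h\le D^{-25}$ implies $\gamma/(6D)+D^{12}h\le\lambda/(2D)$. So $\bar u$ is $\gamma$-regular.

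Since $D^{12}h\le(1-\sigma)\gamma/(18D)$, Theorem 2.3 applies with $u^0=x$. We have $A\subset W(x)$, and $\Psi_\zeta(\bar u)\le\Psi_\zeta(x)\le\Psi_\zeta(0)$ by (4) and (9). This proves the first two claims.

For the third, Algorithm 2 makes at most $2TN=2D^{50J+60}$ thresholding steps and evaluates $F$ once per candidate. In Algorithm 1 take $\sigma=\frac12$ and $\mu_n=\mu=16D$, and put
$$y^n=\mu^{-1}S\big(\mu u^n-F'(u^n)-\zeta\big),\qquad v^n=\mu(u^n-y^n)+F'(y^n)-F'(u^n).$$
Then $\|y^n\|\le\|u^n\|+\frac18$ and $\|u^n\|\le2E+\frac12$, so $y^n\in B$. Also $v^n\in\partial\Psi_\zeta(y^n)$, and the error in step 1 is at most $D\|y^n-u^n\|\le\sigma\mu\|y^n-u^n\|$. Each iteration therefore costs two evaluations of $F'$. It multiplies the squared distance to $\bar u$ by at most $1-1/(65D^{10})$, and the initial distance is below one. ∎

The comparisons in Algorithm 2 involve only finitely supported vectors. They take $D^{O(J+1)}$ further arithmetic operations.

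If no coordinate is penalized, then $m=J=0$ and the bound is polynomial.

**Corollary 4.2.** *Let $F:\mathbf R^d\to\mathbf R$ and $\zeta\in\mathbf R^d$ satisfy (A1)–(A3). With probability at least $1-1/D$, the method converges to a local minimizer $\bar u$ of $F+\langle\zeta,\cdot\rangle$ with $F''(\bar u)\ge\frac12D^{-9}\operatorname{id}$. It reaches distance $\varepsilon$ from $\bar u$ after $O(D^{60}+D^{10}\log(1/\varepsilon))$ evaluations of $F$ and $F'$.*

The perturbation does not remove the badly conditioned minimizers, as the next example shows. Theorem 4.1 says that Algorithm 2 avoids them.

**Example 4.3.** Let $\vartheta:\mathbf R\to[-1,1]$ be smooth with $\vartheta(t)=\operatorname{sign}t$ for $|t|\ge\frac12$. On $\mathbf R^n\times\mathbf R$, with no penalized coordinates, let
$$F(x,y)=2n+4+\sum_{i=1}^n(x_i^2-1)^2+y\sum_{i=1}^n2^{-i}\vartheta(x_i)+2^{-n}y^2+(|y|-1)_+^4.$$
Then (A1) and (A2) hold with $D$ polynomial in $n$.

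Let $\|\zeta\|_\infty\le\frac12$ be arbitrary. There are signs $\chi_i$ such that $c=\zeta_{n+1}+\sum_i2^{-i}\chi_i$ satisfies $|c|\le2^{-n}$. The function $(t^2-1)^2+\zeta_it$ has a non-degenerate local minimizer $\bar x_i$ with $0.9<\chi_i\bar x_i<1.1$, and $\vartheta$ is constant near it. Hence $(\bar x,-2^{n-1}c)$ is a strict local minimizer of $F+\langle\zeta,\cdot\rangle$ whose Hessian has the eigenvalue $2^{1-n}$. Near this point, an exact proximal step reduces the error in the last coordinate only by the factor $\mu/(\mu+2^{1-n})$.

## 5 Conclusion

The $Q$-linear convergence proved in [16] for linear operators with the FBI property extends to arbitrary smooth operators, provided that the penalty is slightly perturbed and the starting point is computed by Algorithm 2. The rate is explicit and does not depend on the dimension.

The theorem concerns a local minimizer of the perturbed functional and makes no claim about global optimality. Its exponents are far too large to guide a choice of parameters in practice, and we have not tested the method numerically.

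The cost of the first phase is polynomial for smooth problems and for polylogarithmic $m$. For general $m$ we have proved only the bound $D^{O(\log D/\log\log D)}$. The loss comes from the $J$ scales in Lemma 3.4, and we do not know whether it can be avoided. It is also open whether the theorem holds for symmetric perturbations $\sum_k\zeta_k|u_k|$, for which the proof of Lemma 3.2 controls only the moduli of the iterates.
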